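\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\trdeg}{trdeg}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\Fb}{\overline{\mathbb F}}
\newcommand{\D}{\mathcal D}
\newcommand{\GL}{\mathrm{GL}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Exact Reductions Between $\ell_p$ Proximity Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when finitely many exact evaluations of the proximity operators of some power penalties yield the proximity operator of another. For an irrational target exponent we give a complete answer: Moreau's identity is the only reduction, even if algebraic, hypergeometric, and Lambert functions are free. Analytic continuation enlarges this identity to a group of order six, for which the nonconvex range $0<p<1$ is a fundamental domain. No exact argument reduction exists, and $d$ coordinates require $d$ evaluations. For a rational target, irrational exponents never help, and the question becomes one about towers of trinomial equations. We determine, at each prime, the simple groups that occur in the decomposition groups of a trinomial, and show that they obstruct reductions that ordinary Galois groups permit. For example, $p=\frac13$ and $p=\frac34$ reduce to each other, but the operator for $p=\frac78$, whose Galois group is $S_9$, yields no other nonconvex exponent except the two solvable by radicals. The full classification among rational exponents remains open.
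\end{abstract}

\section{Introduction}

The penalty $\|x\|_p^p$ with $0<p<1$ is a standard compromise between counting nonzero entries and using the convex $\ell_1$ norm. Splitting methods reach this penalty through its proximity operator, which acts on each coordinate by
\[
\prox_{\lambda|\cdot|^p}(y)=\arg\min_{x\in\mathbb R}\Big\{\tfrac12(x-y)^2+\lambda|x|^p\Big\}.
\]
Formulas by radicals are available for $p=\frac12$ and $p=\frac23$ \cite{CSX,CSS}. Shen and Yu \cite{SY} recently gave an exact power series for every $p\in(0,1)$, and rearranged it into finitely many hypergeometric functions when $p$ is rational. Their construction attaches one special function to each exponent, namely a branch of the inverse of $v\mapsto(1-v)v^{1-p}$.

Are these functions really different? Moreau's identity \cite{Moreau} exchanges a convex exponent $p>1$ with $p/(p-1)$, so some members of the family can be evaluated through others. A similar identity between nonconvex exponents, or between two arguments for one exponent, would be useful, because the series of \cite{SY} is slow near the threshold when $p$ is close to one. We therefore ask: \emph{given exact evaluators for a set $Q$ of exponents, for which $p$ can the proximity operator be computed in finitely many steps?} The evaluators may be called repeatedly, at arguments that depend on earlier outputs.

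The closest earlier results concern formulas without such calls. Shen and Yu refer to a supplement that classifies the formulas by radicals. Rosenlicht \cite{Ros69} showed that equations of the present kind have no Liouvillian solutions; see \cite{BCDJ} for the Lambert function. His method of invariant differentials \cite{Ros74}, developed for autonomous equations in \cite{HI,NPT}, is the one we adapt for irrational exponents. A nonexistence result of another kind, for the proximity operator of a sum, appears in \cite{ABC}. For rational exponents we borrow P\'al's idea of obstructing solvable points at a valuation whose residue field has nonsolvable extensions \cite{Pal}. Galois groups of trinomials in positive characteristic were studied in \cite{Uchida,Cohen,Abh92,Abh94}, and we reprove the few facts about them that we need. To our knowledge, reductions between different exponents have not been studied.

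We obtain the following results.
\begin{itemize}
\item For irrational $p$, every formula for the operator contains a call whose output is the desired value, up to one of six M\"obius maps. If the calls are real proximal evaluations, only the identity and Moreau's identity remain. In particular, finite hypergeometric formulas exist only for rational exponents.
\item For rational $p$, all transcendental steps can be removed, including calls with irrational exponents.
\item To each rational $p$ and each prime $r$ we attach an explicit set $\Sigma_r(p)$ of simple groups. It consists exactly of the groups that occur $r$-adically, and a reduction of $p$ to $Q$ forces $\Sigma_r(p)\subseteq\bigcup_{q\in Q\cap\Q}\Sigma_r(q)$.
\item The only nonconvex exponents that reduce to $\frac78$ are $\frac12$, $\frac23$, and $\frac78$. Thus radicals and roots of $t^9+at+b$ do not solve the quintic. There are also arbitrarily large sets of pairwise incomparable rational exponents.
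\end{itemize}

Section~\ref{sec:prelim} defines formulas and records the six symmetries. Section~\ref{sec:irr} settles irrational exponents. Section~\ref{sec:rat} passes from rational exponents to trinomial towers, Section~\ref{sec:local} develops the obstruction at a prime, and Section~\ref{sec:concl} states what is left open.

\section{Preliminaries and Exponent Symmetries}\label{sec:prelim}

In this section, we fix the model of computation and list the reductions that come from a change of variable. Let $p>0$ with $p\ne1,2$. The \emph{active domain} is the open set of pairs $(y,\lambda)$ of positive numbers at which the proximity operator has a single positive value $x_+(y)$. It is the whole quadrant if $p>1$, and is the region above a threshold $y=\tau_{p,\lambda}$ if $p<1$ \cite{CSS}. Following \cite{SY}, put
\[
v:=\frac{x_+(y)}{y},\qquad \eps:=\lambda p\,y^{p-2},\qquad f_p(v):=(1-v)v^{1-p}.
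\]
Stationarity gives $f_p(v)=\eps$ and $0<v<1$. Moreover, $v$ is a nonconstant analytic function of $\eps$ alone.

\begin{definition}[Formulas and reductions]\label{def:formula}
A \emph{formula} is a finite list of complex-valued analytic functions on an open ball of real inputs. Each entry $w$ is an input, a constant, or the result of one of the following steps, in which $u$ denotes an earlier entry:
\begin{itemize}
\item[(E)] an arithmetic operation on earlier entries, $w=e^u$, or a branch of $\log u$;
\item[(W)] a Lambert step, $we^w=u$;
\item[(C)] a \emph{$q$-call} with real $q\ne1,2$: $w$ omits $0$ and $1$, and $f_q(w)=u$ for some branch of the power.
\end{itemize}
An \emph{extended formula} may also use the steps
\begin{itemize}
\item[(A)] $w$ is a root of a nonzero polynomial whose coefficients are earlier entries;
\item[(H)] $w=h(u)$, where $h$ is a holomorphic solution of a nonzero homogeneous linear differential equation with polynomial coefficients.
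\end{itemize}
We say that $p$ \emph{reduces to} $Q$, and write $p\preceq Q$, if $x_+(y)$ is an entry of a formula on some ball in the active domain and all calls have exponents in $Q$.
\end{definition}

Step (E) supplies radicals and trigonometric functions, and step (H) supplies all generalized hypergeometric functions. Finitely many case distinctions can be removed by shrinking the ball. An actual evaluation of $\prox_{\mu|\cdot|^q}(s)$, with $q>0$ and real entries $s$ and $\mu>0$, is also covered. On a smaller ball its value is either zero or $sw$, where $f_q(w)=\mu q|s|^{q-2}$ and $0<w<1$. We call such a call \emph{proximal}.

The logarithmic differential of $f_p$ is
\begin{equation}\label{eq:omega}
\omega_p(v):=R_p(v)\,dv,\qquad R_p(v):=\frac1{v-1}+\frac{1-p}{v}.
\end{equation}
Its poles are simple and lie at $1$, $0$, and $\infty$, with residues
\[
\alpha_p(1)=1,\qquad \alpha_p(0)=1-p,\qquad \alpha_p(\infty)=p-2.
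\]
Its zero is the saddle-node point $v_\star=(1-p)/(2-p)$. Let $\mathfrak S$ be the group of M\"obius maps that permute $\{0,1,\infty\}$. The next lemma is the classical symmetry among the three terms of a trinomial equation.

\begin{lemma}[Six equivalent exponents]\label{lem:six}
For real $p\ne1,2$ and $\sigma\in\mathfrak S$, define $p^\sigma$ by the table
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccccc}
\sigma(v)&v&1-v&\frac1v&1-\frac1v&\frac1{1-v}&\frac v{v-1}\\ \hline
p^\sigma&p&\frac p{p-1}&3-p&\frac{3-p}{2-p}&\frac{3-2p}{1-p}&\frac{3-2p}{2-p}\\
\text{range for }0<p<1&(0,1)&(-\infty,0)&(2,3)&(\frac32,2)&(3,\infty)&(1,\frac32)
\end{array}
\]
Then $\omega_{p^\sigma}(\sigma(v))=c\,\omega_p(v)$ for a constant $c\ne0$. Consequently, a $p$-call can be replaced by one $p^\sigma$-call and steps \textup{(E)}.
\end{lemma}

\begin{proof}
Take $c=1/\alpha_p(\sigma^{-1}(1))$. The table lists the solutions of $1-p^\sigma=c\,\alpha_p(\sigma^{-1}(0))$. The two forms therefore have the same simple poles and residues on $\mathbb P^1$, so they agree. Integration gives $f_{p^\sigma}(\sigma(v))=Cf_p(v)^c$ locally, with $C$ constant.
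\end{proof}

Thus every real exponent outside $\{0,1,\frac32,2,3\}$ is equivalent to exactly one exponent in $(0,1)$. The five exceptions lead to linear or quadratic equations.

\section{Rigidity for Irrational Exponents}\label{sec:irr}

In this section, we show that Lemma~\ref{lem:six} accounts for every reduction of an irrational exponent. The reason is that the three residues of $\omega_p$ then have pairwise irrational ratios.

We first recall two tools. Let $L$ be a function field of one variable over an algebraically closed field $K\supseteq\C$, and let $D$ be a $\C$-linear derivation of $L$ with $DK\subseteq K$. The one-dimensional $L$-space of differentials of $L/K$ carries an additive operator $\mathcal L_D$ with
\[
\mathcal L_D(h\,dg)=(Dh)\,dg+h\,d(Dg)
\]
\cite{Ax,Ros74}. A form killed by $\mathcal L_D$ is \emph{invariant}. The ratio of two nonzero invariant forms is killed by $D$. For $R\in\C(X)$ and $w\in L\setminus K$, we have $\mathcal L_D(R(w)\,dw)=d(R(w)Dw)$. Hence
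\begin{equation}\label{eq:invariant}
R(w)Dw\in K\quad\Longrightarrow\quad R(w)\,dw\ \text{is invariant}.
\end{equation}
The second tool is that a differential subfield is linearly disjoint, over its own constants, from the constants of any differential extension \cite[Ch.~II, \S1]{Kolchin}. We write $C_L$ for the constants of $L$.

\begin{lemma}[Linear equations do not help]\label{lem:linear}
Let $K\subseteq\Omega$ be algebraically closed extensions of $\C$, both stable under a $\C$-linear derivation $D$. Let $p$ be irrational, and let $v\in\Omega\setminus K$ satisfy $R_p(v)Dv\in K\setminus\{0\}$. If $\mathbf w\in\Omega^m$ satisfies $D\mathbf w=B\mathbf w$ with $B\in K^{m\times m}$, then $v$ is transcendental over $K(\mathbf w)$.
\end{lemma}

\begin{proof}
Suppose otherwise. Adjoin to $\Omega$ an $m\times m$ matrix $T$ of indeterminates, and set $DT=BT$. Let $C$ be the constants of $\overline{\Omega(T)}$, and put $K':=\overline{K(T)}$ and $L:=K'(v)$. Then $v\notin K'$. The entries of $T^{-1}\mathbf w$ lie in $C$, so $v$ is algebraic over $K'C$.

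If $C_L=C_{K'}$, then $L$ and $K'C$ would be linearly disjoint over $K'$, which is impossible. Hence there is $c\in C_L\setminus K'$. Both $dc$ and $\omega_p(v)$ are invariant, so $\omega_p(v)=h\,dc$ with $h\in C_L$. By L\"uroth's theorem, the inclusion $K'C_L\subseteq L$ defines a map $\pi:\mathbb P^1\to\mathbb P^1$, of degree $\delta$ say, and $\omega_p$ is the pullback of a form under $\pi$.

The poles of a pullback are exactly the preimages of the poles, and residues are multiplied by ramification indices. Since the residues of $\omega_p$ have irrational ratios, the points $0,1,\infty$ have distinct images, and each is alone in its fiber. The Riemann--Hurwitz formula gives $2\delta-2\ge3(\delta-1)$. Thus $\delta=1$ and $L=K'C_L$.

By linear disjointness, the $v$-line is now the base change to $K'$ of a smooth projective curve $Y$ over the algebraically closed field $C_{K'}$, with function field $C_L$. For each affine open set $U\subseteq Y$, the derivation $D$ preserves $K'\otimes\mathcal O(U)$. It therefore preserves every local ring of the $v$-line. However, $v$ is regular at $v_\star$, whereas $Dv$ is a nonzero $K$-multiple of $1/R_p(v)$ and has a pole there. This is a contradiction.
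\end{proof}

\begin{lemma}[The form determines the call]\label{lem:forms}
Let $v,w$ be nonconstant rational functions on a smooth projective curve over an algebraically closed field $K\supseteq\C$. Suppose that $p$ is irrational, $q\ne1,2$, and $\omega_p(v)=c\,\omega_q(w)$ with $c\in\C$. Then $w=\sigma(v)$ and $q=p^\sigma$ for some $\sigma\in\mathfrak S$.
\end{lemma}

\begin{proof}
The common set of poles is $v^{-1}\{0,1,\infty\}=w^{-1}\{0,1,\infty\}$. At a pole $P$, the residue is
\begin{equation}\label{eq:res}
e_P(v)\,\alpha_p(v(P))=c\,e_P(w)\,\alpha_q(w(P)),
\end{equation}
where $e_P$ denotes the ramification index. Two poles in the same fiber of $w$ have residues with a rational ratio, so they lie in the same fiber of $v$. Both functions split the poles into three nonempty fibers, and hence the two partitions coincide. After replacing $(v,p)$ by a suitable $(\sigma(v),p^\sigma)$ and adjusting $c$, we may assume that $v=w$ at every pole.

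Summing \eqref{eq:res} over the fiber above $j\in\{0,1,\infty\}$ gives
\[
(\deg v)\,\alpha_p(j)=c\,(\deg w)\,\alpha_q(j).
\]
The case $j=1$ yields $c=\deg v/\deg w$, and the case $j=0$ then yields $p=q$. By \eqref{eq:res}, $e_P(v)=c\,e_P(w)$ at every pole. It follows that $v^{\deg w}/w^{\deg v}$ and $(v-1)^{\deg w}/(w-1)^{\deg v}$ have no zeros or poles, so they lie in $K$. Therefore
\[
\frac{dv}{v}=c\,\frac{dw}{w},\qquad \frac{dv}{v-1}=c\,\frac{dw}{w-1}.
\]
Dividing the first identity by the second gives $v=w$.
\end{proof}

We can now prove the main result of this section. It is stated for several coordinates, since a formula might share work among them.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $p>0$ be irrational. Suppose that an extended formula with inputs $\lambda,y_1,\dots,y_d$ has $x_+(y_1),\dots,x_+(y_d)$ among its entries. Then for each $i$ there is $\sigma\in\mathfrak S$ such that the formula contains a $p^\sigma$-call with output $\sigma\big(x_+(y_i)/y_i\big)$.
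\end{theorem}

\begin{proof}
Use $\lambda$ and $\eps_i=\lambda p\,y_i^{p-2}$ as coordinates; the $y_i$ are recovered by steps (E). Let $\Omega$ be an algebraic closure of the field of meromorphic germs at the center of the ball. The coordinate derivations extend to $\Omega$, and their common constants are $\C$. Let $K_j\subseteq\Omega$ be the algebraic closure of the differential field generated over $\C$ by the coordinates and the first $j$ entries.

Fix $i$ and put $v=x_+(y_i)/y_i$. Since $f_p$ is not an algebraic function, $v\notin K_0$. Choose the least $j$ with $v\in K_j$, let $w$ be the $j$th entry, and put $K=K_{j-1}$. Then $w\notin K$. Hence $w$ does not come from arithmetic or from (A), and its argument $u$ is nonconstant. The exponential and the logarithm are special cases of (H).

Suppose that $w=h(u)$ as in (H), with an equation of order $m$. The vector $\mathbf w=(h(u),\dots,h^{(m-1)}(u))$ satisfies a linear system over $K$ for each coordinate derivation, and $K_j$ is algebraic over $K(\mathbf w)$. For $D=\partial/\partial\eps_i$ we have $R_p(v)Dv=1/\eps_i$. This contradicts Lemma~\ref{lem:linear}.

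The step is therefore (W) or (C). Put $R(X)=1+1/X$ or $R=R_q$, respectively. Every coordinate derivation $D$ satisfies $R(w)Dw=Du/u\in K$ and $R_p(v)Dv\in K$. Thus $K_j$ is algebraic over $K(w)$, and $K(v,w)$ is a function field of one variable, stable under every $D$. By \eqref{eq:invariant}, $\omega_p(v)=c\,R(w)\,dw$ with $c\in\C\setminus\{0\}$. In case (W), the right side has a multiple pole wherever $w=\infty$, while the left side has only simple poles. So the step is a call, and Lemma~\ref{lem:forms} applies.
\end{proof}

\begin{corollary}[Classification]\label{cor:irr}
Let $p>0$ be irrational. The following hold both for formulas and for extended formulas.
\begin{enumerate}
\item[(a)] $p\preceq Q$ if and only if $Q$ contains one of the six exponents $p^\sigma$. For exponents in $(0,1)$, this means $p\in Q$.
\item[(b)] A reduction using only proximal calls exists if and only if $p\in Q$, or $p>1$ and $p/(p-1)\in Q$.
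\item[(c)] Evaluating $d$ active coordinates requires at least $d$ calls.
\item[(d)] If $p\in(0,1)$ and $Q\subseteq(0,1)$, some $p$-call has an argument of modulus exactly $\eps=\lambda p\,y^{p-2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) combines Theorem~\ref{thm:rigid} with Lemma~\ref{lem:six}. In (b), both $v$ and $\sigma(v)$ lie in $(0,1)$, which forces $\sigma(v)=v$ or $\sigma(v)=1-v$. In the second case $p^\sigma>0$ requires $p>1$, and Moreau's identity supplies the reduction. In (c), the $d$ required outputs are nonconstant functions of different variables $\eps_i$. In (d), the table forces $\sigma(v)=v$, and every branch of $f_p(v)$ has modulus $\eps$.
\end{proof}

By part (d), no exact identity moves the series of \cite{SY} to smaller arguments, as the duplication formulas do for the exponential and the arctangent.

\section{Rational Exponents and Trinomial Towers}\label{sec:rat}

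In this section, we turn the question for rational $p$ into an algebraic one. By Lemma~\ref{lem:six}, we may take all exponents in $(0,1)$. A rational $p$ has \emph{type} $(n,k)$ and \emph{degree} $n$ if
\[
1-p=\frac{k}{n-k},\qquad \gcd(n,k)=1,\qquad 0<k<\frac n2.
\]
The substitution $v=t^{n-k}$ changes $f_p(v)=\eps$ into
\begin{equation}\label{eq:tri}
t^n-t^k+\eps=0.
\end{equation}
Conversely, a trinomial $t^n+at^k+b$ with $a\ne0$ takes this form when $t$ is scaled by $(-a)^{1/(n-k)}$. The exponents of degree at most seven are
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccccc}
p&\frac12&\frac23&\frac34&\frac13&\frac45&\frac56&\frac35&\frac14\\ \hline
(n,k)&(3,1)&(4,1)&(5,1)&(5,2)&(6,1)&(7,1)&(7,2)&(7,3)
\end{array}
\]

A \emph{$Q$-tower} over a field $K\supseteq\C$ is a finite chain of extensions starting at $K$. Each is the splitting field of a binomial, or of a trinomial whose type is that of a rational member of $Q$.

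We use Ax's theorem \cite{Ax}: if $g_1,\dots,g_d$, with $d\ge1$, are analytic germs in one variable that are $\Q$-linearly independent modulo constants, then
\[
\trdeg_\C\C(g_1,\dots,g_d,e^{g_1},\dots,e^{g_d})\ge d+1.
\]
The induction below follows the pattern of Chow's use of Schanuel's conjecture \cite{Chow}.

\begin{proposition}[Removal of transcendental steps]\label{prop:tower}
Let $p$ be rational of type $(n,k)$. Then $p\preceq Q$ if and only if \eqref{eq:tri} splits in a $Q$-tower over $\C(\eps)$. In that case, every trinomial of type $(n,k)$ over any field $K\supseteq\C$ splits in a $Q$-tower over $K$. In particular, $p\preceq Q$ if and only if $p\preceq Q\cap\Q$.
\end{proposition}

\begin{proof}
A tower gives a formula near all but finitely many admissible values of $\eps$. Conversely, take a formula, fix $\lambda$, use $\eps$ as the variable, and append the entry $t=v^{1/(n-k)}$.

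\smallskip
\textit{(i) A chain of simple extensions.} We place the entries in a chain of extensions of $K_0=\C(\eps)$. Each extension adjoins a transcendental element, a radical, or a root of a permitted trinomial. At each stage $K$ we keep germs $g_1,\dots,g_d$, independent over $\Q$ modulo constants, with
\[
g_i,\ e^{g_i}\in K,\qquad \trdeg_\C K=d+1.
\]
Initially $d=0$. Put $\Lambda=\C+\sum_i\Q g_i\subseteq K$. If $g\in\Lambda$, then $e^g$ is a radical over $K$. If $g$ and $e^g$ are both algebraic over $K$, then $g\in\Lambda$ by Ax's theorem.

Arithmetic steps and calls with rational exponents leave $d$ unchanged. An exponential, logarithmic, or Lambert step has $K(w)=K(g,e^g)$ with $g=u$ or $g=w$. If $g\in\Lambda$, this is a radical extension. Otherwise $w$ is transcendental over $K$, and we add $g$ to the list.

Consider a call $f_q(w)=u$ with $q$ irrational. First adjoin $\log u$ as above. Then $g=\log w$ and $g'=\log(1-w)$ satisfy $g'+(1-q)g\in K$. If $g,g'$ are independent over $\Q$ modulo $\Lambda$, Ax's theorem shows that $w$ and $g$ are algebraically independent over $K$. We adjoin both and add $g,g'$ to the list. Otherwise $mg+m'g'\in\Lambda$ for integers $m,m'$, not both zero. Since $q$ is irrational, the two linear relations give $g\in K$. Also $w^m(1-w)^{m'}$ is algebraic over $K$, and hence so is $w=e^g$. Thus $g\in\Lambda$, and $w$ is a radical.

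\smallskip
\textit{(ii) Specialization.} Let $\theta_1,\dots,\theta_s$ be the adjoined elements. Write the coefficients of the monic equation of each algebraic $\theta_j$ as rational functions over $K_0$ of the earlier $\theta_i$, and write $t$ as a rational function of all of them. Let $R$ be the $K_0$-algebra generated by the $\theta_j$ and the inverses of the denominators used.

The transcendental $\theta_j$ are algebraically independent over $K_0$. By Chevalley's theorem, some $K_0$-homomorphism $R\to\overline{K_0}$ sends each of them to a complex number. By induction, the images of all $\theta_j$ lie in a $Q$-tower. So does the image of $t$, which is a root of the irreducible polynomial \eqref{eq:tri}. Concatenating the conjugates of this tower produces all the roots.

\smallskip
\textit{(iii) Other fields.} A trinomial over $K$ either reduces to a binomial or becomes $t^n-t^k+u$ after a radical extension. If $u\in\C$, it splits. Otherwise we transport the tower by $\eps\mapsto u$.
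\end{proof}

Corollary~\ref{cor:irr}(a) fails for rational exponents. The counterexample is a restatement of the Bring--Jerrard reduction of the quintic; see \cite{Klein}.

\begin{proposition}[The quintic exponents]\label{prop:quintic}
We have $\frac13\preceq\{\frac34\}$ and $\frac34\preceq\{\frac13\}$.
\end{proposition}

\begin{proof}
Let $K$ be the closure of $\C(\eps)$ under radicals, and let $t$ solve \eqref{eq:tri} with $n=5$. Since $K/\C(\eps)$ is normal, either $t\in K$, and we are done, or $[K(t):K]=5$. The quadratic form $\Tr\theta^2$ on the four-dimensional space $\{\theta\in K(t):\Tr\theta=0\}$ vanishes on some plane, because $K$ is closed under square roots. On this plane, each of the binary forms $\Tr\theta^3$ and $\Tr\theta^4$ has a nontrivial zero over $K$. Such a zero generates $K(t)$. By Newton's identities, its minimal polynomial has type $(5,1)$ in the first case and $(5,2)$ in the second. Proposition~\ref{prop:tower} now applies.
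\end{proof}

\section{Decomposition Groups and Obstructions at a Prime}\label{sec:local}

The generic trinomial of degree $N$ has Galois group $S_N$, which contains $S_n$ for every $n\le N$. These groups therefore cannot exclude a reduction to an exponent of equal or larger degree. In this section, we exclude such reductions by keeping only the automorphisms that preserve an $r$-adic absolute value, where $r$ is a prime.

For a finite group $G$, let $\Sigma(G)$ be the set of isomorphism classes of its nonabelian simple subquotients. It is empty exactly when $G$ is solvable, and $\Sigma(G)=\Sigma(N)\cup\Sigma(G/N)$ for $N\trianglelefteq G$. We use three standard facts.
\begin{itemize}
\item[(G1)] In a Galois extension of the fraction field of an integrally closed domain, each residue extension is normal, and the decomposition group maps onto its automorphism group \cite[Ch.~V, \S2]{Bourbaki}. In particular, the Galois group of a specialization of a monic separable polynomial is a subquotient of the original group.
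\item[(G2)] Let $P$ be a polynomial with $P'\ne0$ over an algebraically closed field of characteristic $r$. The inertia group of $P(t)-u$ at $u=u_0$ has one orbit for each root of $P(t)-u_0$, of size equal to its multiplicity. Its Sylow $r$-subgroup, the wild inertia group, is normal. It therefore acts trivially on orbits of size prime to $r$ and transitively on orbits of $r$-power size.
\item[(G3)] A solvable doubly transitive group acts by affine maps on a vector space over a prime field \cite[Ch.~4]{DM}. Hence its degree is a prime power, and the size of every nonempty fixed set of a subgroup divides the degree.
\end{itemize}

\subsection{Trinomials in Characteristic \texorpdfstring{$r$}{r}}

For coprime $n>k\ge1$, let $G_r(n,k)$ be the Galois group of $t^n+at^k+b$ over $\Fb_r(a,b)$, with $a,b$ indeterminates. Inverting the roots shows that $G_r(n,k)\cong G_r(n,n-k)$. Much more is known about these groups than the next lemma states; see \cite{Uchida,Cohen,Abh92}.

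\begin{lemma}[Generic groups]\label{lem:generic}
The group $G=G_r(n,k)$ is doubly transitive, and the following hold.
\begin{enumerate}
\item[(a)] If $r\nmid nk(n-k)$, or if $k=2$ and $r\nmid n-2$, then $G=S_n$.
\item[(b)] If $2\le k\le n-2$, then $G$ is not solvable.
\item[(c)] If $k=1$ and $n$ is a power of $r$, then $G$ is solvable.
\item[(d)] If $r=3$, $k=1$, and $n\ge5$ is not a power of $3$, then $G$ is not solvable.
\end{enumerate}
\end{lemma}

\begin{proof}
The trinomial is linear in $b$ and has a nonzero derivative, so it is irreducible and separable. If $t_1$ is a root, the cofactor is
\[
\frac{t^n-t_1^n}{t-t_1}+a\,\frac{t^k-t_1^k}{t-t_1}.
\]
This is linear in $a$ with coprime coefficients, and hence irreducible over $\Fb_r(a,t_1)$. Thus $G$ is doubly transitive.

If $r\nmid nk(n-k)$, the nonzero critical points of $t^n+at^k$ are the simple roots of $t^{n-k}=-ka/n$. Their critical values $(n-k)at^k/n$ are distinct and nonzero. By (G2), $G$ contains a transposition, so $G=S_n$. If $k\ge2$ and $r\nmid n-k$, the inertia group at $b=0$ has one orbit of size $k$ and exactly $n-k$ fixed points. For $k=2$ it is generated by a transposition, which completes (a). In (b), we may assume $r\nmid n-k$ after exchanging $k$ and $n-k$. Since $n-k\ge2$ does not divide $n$, fact (G3) excludes solvability.

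In (c), the roots are $t_1+\F_n\delta$ with $\delta^{n-1}=-a$. Thus $G$ acts by affine maps of the line over $\F_n$.

For (d), suppose that $G$ is solvable. By (G3) we have $3\nmid n$, and then (a) gives $n-1=3^em$ with $e\ge1$ and $3\nmid m$. The stabilizer of $t_1$ is the Galois group of $P(X)-u$, where $X=t/t_1$, $u=-a/t_1^{n-1}$, and $P(X)=(X^n-1)/(X-1)$. Now
\[
P(X)-1=\frac{X\,(X^m-1)^{3^e}}{X-1}.
\]
So the inertia group $I$ at $u=1$ fixes exactly two of the $n$ roots, including $t_1$. It has one orbit $O$ of size $3^e-1$, and all its other orbits have size $3^e$.

Identify the roots with a vector space $V$ as in (G3), with origin $t_1$. Since $I$ has two fixed points, $V$ has characteristic two. The fixed space $V_0$ of the wild inertia group consists of those two points and $O$. By Maschke's theorem, $V=V_0\oplus V_1$, where $V_1$ is the sum of the nontrivial isotypic components; both summands are $I$-stable. Suppose that $0\ne z_1\in V_1$, and take $z_0\in O$. The orbit of $z_0+z_1$ has size $3^e$ and projects equivariantly onto $O$, whose size is even. This is impossible. Hence $n=3^e+1$ is a power of two. Since $8\nmid3^e+1$, we get $n\le4$, a contradiction.
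\end{proof}

\subsection{The Simple Groups That Occur at a Prime}

Let $K\supseteq\C$ be a field, and give $\overline K$ a nonarchimedean absolute value with $|r|<1$. Let $\D$ be a group of isometric $K$-automorphisms of $\overline K$, and let $a,b\in K\setminus\{0\}$. We call the permutation group induced by $\D$ on the roots of $t^n+at^k+b$ an \emph{$r$-adic group of type $(n,k)$}. For $p$ of type $(n,k)$, let $r^e$ be the exact power of $r$ that divides $nk(n-k)$, and define
\begin{equation}\label{eq:Sigma}
\Sigma_r(p):=
\begin{cases}
\Sigma(G_r(n,k)),&e=0,\\[2pt]
\Sigma(G_r(n,k))\cup\Sigma(S_r)\cup\Sigma(\GL_e(\F_r)),&e\ge1.
\end{cases}
\end{equation}

We prepare an expansion that describes nearby roots. The numbers $n$, $k$, and $n-k$ are pairwise coprime. Dividing the trinomial by a suitable power of $t$ therefore turns its exponents into integers $A,B,0$, where $r^e$ exactly divides $A$ and $r\nmid B(A-B)$. Put $\gamma=A/B$. In the completion of $\overline K$, the map $X\mapsto X^B-1$ is an isometry from $|X-1|<1$ onto the open unit disk. For $0<|\rho|<1$, parametrize the disk $|X-1|\le|\rho|$ by $X^B-1=\rho s$ with $|s|\le1$. Then $s$ and $B(X-1)/\rho$ have the same residue, and
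\begin{equation}\label{eq:expand}
X^A-1-\gamma(X^B-1)=\sum_{j\ge2}c_js^j,\qquad c_j:=\binom\gamma j\rho^j.
\end{equation}

\begin{lemma}[Dominant coefficients]\label{lem:coeff}
If $e=0$, then $|c_2|>|c_j|$ for every $j>2$. If $e\ge1$, then $\max_{j\ge2}|c_j|$ is attained only at indices in $\{2,r,r^2,\dots,r^e\}$, and
\begin{equation}\label{eq:ratios}
\Big|\frac{c_r}{c_2}\Big|=\frac{|\rho|^{r-2}}{|r|}\quad(r\text{ odd}),\qquad
\Big|\frac{c_{r^{i+1}}}{c_{r^i}}\Big|=\frac{|\rho|^{r^{i+1}-r^i}}{|r|}\quad(1\le i<e).
\end{equation}
These successive ratios are strictly decreasing.
\end{lemma}

\begin{proof}
Since $\gamma$ is an $r$-adic integer, $|\binom\gamma j|\le1$. If $e=0$, then $r$ is odd and $|\binom\gamma2|=1$. If $e\ge1$, then $|\gamma-i|=|i|$ for $0<i<r^e$, so $|\binom\gamma j|=|r^e/j|$ for $1\le j\le r^e$. Hence an index $j>r^e$ is strictly dominated by $r^e$. An index $j\le r^e$ that is exactly divisible by $r^i$, with $i\ge1$, is strictly dominated by $r^i$ unless it equals $r^i$. An index $3\le j\le r^e$ prime to $r$ is strictly dominated by $2$. The same formula gives \eqref{eq:ratios}, where the exponents of $|\rho|$ increase.
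\end{proof}

We also need the following consequence of Weierstrass preparation. Divide a nonzero power series converging on $|s|\le1$ by a coefficient of largest absolute value, and reduce it. The roots of the resulting \emph{residual polynomial} are exactly the residues of the zeros of the series in that disk.

\begin{theorem}[Simple subquotients of $r$-adic groups]\label{thm:local}
Let $p$ have type $(n,k)$. The union of the sets $\Sigma(H)$, over all $r$-adic groups $H$ of type $(n,k)$, equals $\Sigma_r(p)$.
\end{theorem}

\begin{proof}
Parts (i) and (ii) show that $\Sigma(H)\subseteq\Sigma_r(p)$, and part (iii) proves the converse.

\smallskip
\textit{(i) Well-separated roots.} Put two roots in the same \emph{class} if $|t-t'|<|t|$. We may adjoin $b^{1/n}$, $a^{1/(n-k)}$, and $(b/a)^{1/k}$ to $K$. This replaces $\D$ by a normal subgroup with abelian quotient and leaves $\Sigma(H)$ unchanged.

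If $|a|>|b|^{(n-k)/n}$, the Newton polygon has two sides. Each root, divided by $a^{1/(n-k)}$ or by $(b/a)^{1/k}$, then reduces to a root of unity. So $\D$ fixes every class. Otherwise, scaling by $b^{1/n}$ gives $b=1$ and $|a|\le1$. The classes then correspond to the distinct roots of the reduced trinomial. The residue field of $K$ contains $\Fb_r$, so by (G1) the group induced on the classes is a subquotient of $G_r(n,k)$.

\smallskip
\textit{(ii) Clusters.} Within each class, $|t-t'|/|t|$ is an ultrametric preserved by $H$. A \emph{cluster} is the set of roots in a disk $|t/t_0-1|\le|\rho|$, where $t_0$ is a root and $0<|\rho|<1$. Let $Z$ be the set of residues of $(t/t_0-1)/\rho$ as $t$ runs over the cluster. Filter the kernel of the action on classes by the successive values of the ultrametric. Each factor of this filtration embeds in a product of groups induced on such sets $Z$ by stabilizers of clusters. It suffices to treat one of these groups.

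If $g\in\D$ stabilizes the cluster, then
\[
\frac{gt-t_0}{\rho t_0}=\frac{g(\rho t_0)}{\rho t_0}\;g\Big(\frac{t-t_0}{\rho t_0}\Big)+\frac{gt_0-t_0}{\rho t_0}.
\]
Thus $g$ acts on $Z$ through an $\F_r$-affine map of the residue field.

With $X=t/t_0$, the trinomial equation reads $X^A-1+c(X^B-1)=0$ for some $c$. By \eqref{eq:expand}, it takes the form $c_1s+\sum_{j\ge2}c_js^j=0$, where $c_1=(c+\gamma)\rho$. Its residual polynomial $P$ has root set $BZ$. If $e=0$, Lemma~\ref{lem:coeff} gives $\deg P\le2$, and the group is solvable. If $e\ge1$, only the monomials $s,s^2,s^r,\dots,s^{r^e}$ can occur in $P$, and there are two cases.

If $r=2$ or $s^2$ is absent, then $P$ is additive. So $Z$ is an $\F_r$-space of dimension at most $e$, the group acts on it by affine maps, and its nonabelian simple subquotients lie in $\Sigma(\GL_e(\F_r))$. If $r$ is odd and $s^2$ occurs, the first ratio in \eqref{eq:ratios} is at most one, and all later ratios are less than one. Hence $\deg P\le r$, and the group embeds in $S_r$.

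\smallskip
\textit{(iii) Realization.} Give $\C$ an absolute value through an isomorphism $\C\cong\overline{\Q_r}$. Let $K=\C(u)$ carry the Gauss norm, so that its residue field is $\Fb_r(u)$. Extend the norm to $\overline K$, and let $\D$ consist of all isometric $K$-automorphisms. By (G1), $\D$ induces every automorphism of the residue field of $\overline K$ over $\Fb_r(u)$.

First take $t^n-t^k+u$. By the scaling after \eqref{eq:tri}, the Galois group of its reduction is a normal subgroup of $G_r(n,k)$ with cyclic quotient. This realizes $\Sigma(G_r(n,k))$.

In the other two constructions we choose $\rho\in\C$. The disk $|X-1|\le|\rho|$ and its coordinate $s$ are then compatible with $\D$, so the Galois group of the residual polynomial is a quotient of $H$.

Let $e\ge1$ and $r\ge5$; for smaller $r$ the set $\Sigma(S_r)$ is empty. Choose $\rho\ne0$ with $c_2=c_r=:\mu$, so that $|\rho|^{r-2}=|r|$. By Lemma~\ref{lem:coeff}, the trinomial
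\[
X^A-1-\gamma(X^B-1)+\mu u
\]
has residual polynomial $s^r+s^2+u$. Its group is transitive of prime degree and contains a transposition, by (G2) at $u=0$. It is therefore $S_r$.

Finally let $e\ge2$, and choose $\rho\ne0$ with $c_{r^{e-1}}=c_{r^e}=:\mu$, so that $|\rho|^{r^e-r^{e-1}}=|r|$. By Lemma~\ref{lem:coeff}, the trinomial
\[
X^A-1+(\mu u/\rho-\gamma)(X^B-1)
\]
has residual polynomial $P=s^{r^e}+s^{r^{e-1}}+us$, a polynomial of the kind studied in \cite{Abh94}. Its roots form a space $V\cong\F_r^e$. Since $P/s$ is irreducible, its group $G$ is transitive on $V\setminus\{0\}$. A linear group has equally many orbits on $V$ and on its dual, so $G$ is transitive on hyperplanes.

At $u=0$ we have $P=(s^r+s)^{r^{e-1}}$, and the roots that reduce to zero form a hyperplane $V_0$. By (G2), applied to $P/s$, the wild inertia group is trivial on $V_0$ and transitive on each other coset of $V_0$. It thus contains every transvection with axis $V_0$. Hence $G$ contains all transvections, so $G\supseteq\mathrm{SL}_e(\F_r)$. This realizes $\Sigma(\GL_e(\F_r))$.
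\end{proof}

\begin{theorem}[Obstruction at a prime]\label{thm:obstruction}
Let $p\in(0,1)$ be rational and $Q\subseteq(0,1)$. If $p\preceq Q$, then for every prime $r$,
\[
\Sigma_r(p)\subseteq\bigcup_{q\in Q\cap\Q}\Sigma_r(q).
\]
\end{theorem}

\begin{proof}
Let $S\in\Sigma_r(p)$. By Theorem~\ref{thm:local}, $S\in\Sigma(H)$ for an $r$-adic group $H$ arising from some $K$, $\D$, and a trinomial of the type of $p$. By Proposition~\ref{prop:tower}, this trinomial splits in a $Q$-tower $K=K_0\subseteq\dots\subseteq K_m\subseteq\overline K$. Let $\D_j$ be the subgroup of $\D$ that fixes $K_j$ pointwise. The images of the $\D_j$ form a subnormal series of $H$ ending in the trivial group. So $S\in\Sigma(\D_j/\D_{j+1})$ for some $j$. This quotient is either cyclic or an $r$-adic group of the type of some $q\in Q\cap\Q$. Theorem~\ref{thm:local} gives $S\in\Sigma_r(q)$.
\end{proof}

\subsection{The Case \texorpdfstring{$q=\frac78$}{q=7/8} and Incomparable Exponents}

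The exponent $\frac78$ has type $(9,1)$. Here the obstruction gives a complete answer.

\begin{theorem}[Reductions to $\frac78$]\label{thm:78}
An exponent $p\in(0,1)$ reduces to $\{\frac78\}$ if and only if $p\in\{\frac12,\frac23,\frac78\}$. In particular, $t^5-t+\eps$ cannot be solved over $\C(\eps)$ by repeatedly adjoining radicals and roots of trinomials $t^9+at+b$.
\end{theorem}

\begin{proof}
The exponents $\frac12$ and $\frac23$ need only radicals, and Corollary~\ref{cor:irr} excludes irrational $p$. For type $(9,1)$ and $r=3$ we have $e=2$. The groups $S_3$ and $\GL_2(\F_3)$ are solvable, and so is $G_3(9,1)$ by Lemma~\ref{lem:generic}(c). Hence $\Sigma_3(\frac78)=\emptyset$.

Suppose that $p\preceq\{\frac78\}$ has type $(n,k)$ with $n\ge5$. By Theorem~\ref{thm:obstruction}, $\Sigma_3(p)=\emptyset$. Parts (b) and (d) of Lemma~\ref{lem:generic} force $k=1$ and $n=3^e$. Since $\GL_e(\F_3)$ is not solvable for $e\ge3$, definition \eqref{eq:Sigma} leaves only $n=9$.
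\end{proof}

\begin{corollary}[Further separations]\label{cor:sep}
Let all exponents lie in $(0,1)$.
\begin{enumerate}
\item[(a)] If $p\preceq Q$ has degree $n\ge5$, then $Q$ contains a rational exponent of degree at least $n$.
\item[(b)] The exponent $\frac35$ does not reduce to the set consisting of all irrational exponents and all other rational exponents of degree at most seven.
\item[(c)] For a prime $r$, put $q_r=1-1/(r^2-1)$. If $r'<r<r'^2-1$ are odd primes, neither of $q_r,q_{r'}$ reduces to the other. Hence there are arbitrarily large sets of pairwise incomparable rational exponents.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:local}, $\Sigma_r(q)\subseteq\Sigma(S_N)$ when $q$ has degree $N$. For (a), choose $r\nmid nk(n-k)$. Then $A_n\in\Sigma_r(p)$ by Lemma~\ref{lem:generic}(a), and Theorem~\ref{thm:obstruction} applies.

For (b), Lemma~\ref{lem:generic}(a) gives $A_7\in\Sigma_2(\frac35)$. Exponents of degree at most six do not supply $A_7$. For types $(7,1)$ and $(7,3)$ we have $e\le2$, and $t(t^7+at^k+b)$ is additive in characteristic two. Thus $G_2(7,k)\subseteq\GL_3(\F_2)$, which has order $168<|A_7|$.

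For (c), $q_r$ has type $(r^2,1)$, so part (a) shows that it does not reduce to $q_{r'}$. By Lemma~\ref{lem:generic}(c) and the action of $\GL_2(\F_r)$ on the projective line, $\Sigma_r(q_r)\subseteq\Sigma(S_{r+1})$. Since $r>r'+1$, the prime $r$ does not divide $r'^2(r'^2-1)$. Hence $A_{r'^2}\in\Sigma_r(q_{r'})$. Because $r'^2>r+1$, the exponent $q_{r'}$ does not reduce to $q_r$. For the last assertion, take the primes between $M$ and $2M$ with $M$ large.
\end{proof}

\section{Conclusions}\label{sec:concl}

Each irrational exponent in $(0,1)$ defines a special function that cannot be assembled from the other nonconvex exponents, even with algebraic, hypergeometric, and Lambert functions. Among real proximal evaluations, Moreau's identity is the only reduction of an irrational exponent. Rational exponents gain nothing from irrational ones, and their mutual reductions are constrained at every prime by the sets $\Sigma_r(p)$.

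For two rational exponents, Theorem~\ref{thm:obstruction} is a necessary condition, and we do not know whether it is sufficient. The first undecided case is whether $\frac34$ reduces to $\frac45$, that is, whether radicals and roots of $t^6+at+b$ solve the quintic. Every doubly transitive group of degree six has $A_5$ as a subquotient, so the obstruction vanishes there at every prime.

\end{document}
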